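# Prior Diffusiveness and the Tail of the Regret in the Linear-Gaussian Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Duchi, and Van Roy showed that a diffuse prior adds only a burn-in term to the expected regret of Thompson sampling in the linear-Gaussian bandit. We prove that this decoupling fails for every moment beyond the first. For an isotropic prior covariance $\Sigma_0$ at least as diffuse as the noise, the worst-case root-mean-square regret is $\tilde\Theta\big(\sigma d\sqrt T+(d+\sqrt T)\,r\sqrt{\operatorname{tr}\Sigma_0}\big)$, where $d$ is the dimension, $T\ge d$ the horizon, $r$ the radius of the action set, and $\sigma^2$ the noise variance. More generally, for every $\Sigma_0$, we determine the tail of the regret up to logarithmic factors, in the worst case over action sets and prior means. The prior contributes a tail of index one and the noise a tail of index two. We also show that inflating the posterior covariance by a factor $\lambda$ restores the decoupled bound for the $p$th moment if and only if $\lambda\ge p$.

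## 1 Introduction

A player in the linear-Gaussian bandit picks actions $A_0,A_1,\dots$ from a compact set $\mathcal A\subset r\mathbb B_2^d$ and observes

$$R_{t+1}=\theta_\star^\top A_t+W_{t+1},\qquad W_{t+1}\overset{\rm iid}\sim N(0,\sigma^2).$$

The vector $\theta_\star$ has prior $N(\mu_0,\Sigma_0)$, where $\Sigma_0$ has eigenvalues $\tau_1^2\ge\dots\ge\tau_d^2>0$. After $t$ rounds the posterior is $N(\mu_t,\Sigma_t)$, with

$$\Sigma_t=\Big(\Sigma_0^{-1}+\sigma^{-2}\sum_{j<t}A_jA_j^\top\Big)^{-1}.\tag{1}$$

Thompson sampling with inflation $\lambda\ge1$ draws $\hat\theta_t\sim N(\mu_t,\lambda\Sigma_t)$ and plays $A_t\in\arg\max_{a\in\mathcal A}\hat\theta_t^\top a$. The case $\lambda=1$ is *exact* Thompson sampling (Thompson, 1933). With $A_\star$ an optimal action, we study the random variable

$$\mathcal R_T=\sum_{t=0}^{T-1}\theta_\star^\top(A_\star-A_t).$$

Probabilities and norms $\|\mathcal R_T\|_p=(\mathbb E\mathcal R_T^p)^{1/p}$ average over the prior, the noise, and the samples. In particular, $\mathbb E\mathcal R_T$ is the Bayesian regret.

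For exact sampling, Kalkanlı and Özgür (2020) bound the mean by $\tilde O\big(d\sqrt{T(\sigma^2+r^2\operatorname{tr}\Sigma_0)}\big)$. Zhu et al. (2026) remove the product of $\sqrt T$ with the prior scale, proving

$$\mathbb E\mathcal R_T=\tilde O(B),\qquad B:=\sigma d\sqrt T+r\sqrt d\,\operatorname{tr}(\Sigma_0^{1/2}).\tag{2}$$

We ask how much of the distribution of $\mathcal R_T$ obeys this decoupled bound. The answer is given by

$$\psi_i(x):=\Big(\frac{r\tau_i}{x}+\frac{\sigma^2T}{x^2}\Big)\mathbf 1\{x\le r\tau_iT\},\qquad \Psi(x):=\sum_{i=1}^d\psi_i(x).\tag{3}$$

For exact sampling and $x\ge B$, the worst case of $\mathbb P(\mathcal R_T\ge x)$ is $\Psi(x)$, up to logarithmic factors in the level and the probability. Section 2 proves the lower bound. Section 3 proves the upper bound, using a new form of the elliptical potential lemma (Section 4), and Section 5 extends it to strongly log-concave models.

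Three consequences are easiest to state for $\Sigma_0=S^2I_d$ with $rS\ge\sigma$ and $T\ge d\ge2$. First, for every $p>1$, exact sampling has

$$\sup_{\mathcal A}\|\mathcal R_T\|_p=\tilde\Theta\big(\sigma d\sqrt T+rSd^{3/2}+rS\,d^{1/p}\,T^{1-1/p}\big).\tag{4}$$

The first two terms are $B$, and in the third the prior scale again multiplies a power of the horizon. Second, a guarantee at confidence $1-\delta$ costs the additional term

$$x_\delta:=\min\Big\{rST,\ \sigma\sqrt{dT/\delta}+rSd/\delta\Big\}.\tag{5}$$

Third, the bound $\|\mathcal R_T\|_p=\tilde O(B)$ holds exactly when $\lambda\ge p$, a threshold that does not depend on the dimension.

Throughout, $T\ge2$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $\log T$ (or of $\log(T/\delta)$) that depend only on $p$ and $\lambda$. The letters $c,C$ denote positive numerical constants.

**Related work.** Heavy tails of bandit algorithms have mostly been studied for a fixed parameter, while analyses with a prior have mostly concerned the mean.

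- Takeno and Iwazaki (2026) give the closest result on Bayesian tails. They show by example that high-probability bounds for Gaussian process Thompson sampling must depend polynomially on $1/\delta$, and they bound the second moment of the regret through the information gain. We separate the prior from the noise and find the sharp exponent and coefficient for each.
- Fan and Glynn (2021) show that, on a fixed multi-armed instance, asymptotically optimal algorithms have a truncated Cauchy regret tail and that additional exploration changes its exponent. Simchi-Levi et al. (2022) study worst-case tails of standard policies. Neither concerns the scale of a correctly specified prior.
- Agrawal and Goyal (2013) and Abeille and Lazaric (2017) obtain frequentist high-probability bounds of order $d^{3/2}\sqrt T$ with inflation of order $d$. We borrow from the latter the decomposition of regret through the optimal value, whose gradient is the action played.
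- Gopalan (2026) obtains expected frequentist regret $O(d\sqrt T)$ with staged variants of Thompson sampling, and asks how sharply their regret concentrates.
- Abeille and Lazaric (2018) and Perneczky et al. (2026) use Poincaré-type inequalities to analyze Thompson sampling. We use the version due to Maurey and Pisier, which allows an arbitrary convex test function.

Our starting point is Zhu et al. (2026), who name the focus on Bayesian regret as a limitation of their work. Their potential lemma produces traces of a range of powers of $\Sigma_0$, of which their regret bound needs only $\operatorname{tr}(\Sigma_0^{1/2})$. Our results give the higher powers a meaning: $\operatorname{tr}(\Sigma_0^{p/2})$ governs the $p$th moment of the regret.

## 2 Lower bounds

Our main result shows that each eigenvector of the prior can contribute separately to the tail, at every noise level.

**Theorem 1.** *For each $\lambda\ge1$ there is $C_\lambda<\infty$ such that the following holds with $L=(C_\lambda\log T)^{C_\lambda}$. Let $\mu_0=0$, and let $\Sigma_0,\sigma,r,T$ and $x>0$ be arbitrary. There is an action set $\mathcal A\subset r\mathbb B_2^d$ of at most $d+1$ points on which*

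$$\mathbb P\big(\mathcal R_T\ge x/L\big)\ge\frac1L\min\Big\{1,\ \sum_{i=2}^d\psi_i(x)^\lambda\Big\}.$$

*If $\mu_0$ may be chosen together with $\mathcal A$, the sum may start at $i=1$.*

**Corollary 2.** *Let $\mu_0=0$, $T\ge d\ge2$, and $p\ge1$. For every $\sigma>0$,*

$$\sup_{\mathcal A}\|\mathcal R_T\|_p=\tilde\Omega\Big(r\,T^{1-\lambda/p}\Big(\sum_{i=2}^d\tau_i^p\Big)^{1/p}\Big).$$

*Proof.* Let $k\ge2$ maximize $(k-1)\tau_k^p$, so that $\sum_{i\ge2}\tau_i^p\le(1+\log d)(k-1)\tau_k^p$. At $x=r\tau_kT$ we have $\psi_i(x)\ge1/T$ for $i\le k$. Theorem 1 then gives an action set with $\mathbb E\mathcal R_T^p\ge L^{-p-1}(r\tau_kT)^p(k-1)T^{-\lambda}$. ∎

The intuition is as follows. If an untried action is best with posterior probability $q$, exact sampling waits about $1/q$ rounds to try it. In units of the action's advantage, this wait contributes $q\cdot q^{-1}$ to the mean regret and $q\cdot q^{-p}$ to the $p$th moment. The mean is thus insensitive to $q$, while higher moments are largest near $q=1/T$.

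### 2.1 Proof of Theorem 1

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on all actions, rewards, and samples before round $t$. Under $\mathbb P_t$, the vectors $\theta_\star\sim N(\mu_t,\Sigma_t)$ and $\hat\theta_t$ are independent. Let $v_i$ be orthonormal eigenvectors of $\Sigma_0$, and set

$$b_i=v_i/\tau_i,\qquad Z_i=b_i^\top(\theta_\star-\mu_0),\qquad \hat Z_{t,i}=b_i^\top(\hat\theta_t-\mu_0).$$

The $Z_i$ are independent standard normals. We write $\|a\|_M^2=a^\top Ma$, and $\bar\Phi=1-\Phi$ for the standard normal tail.

**Lemma 3.** *Let $z\ge3$ and $\rho>0$, and put $\Lambda=100\sqrt\lambda\,z^4$ and $m=\lfloor(\sigma/(8\rho z))^2\rfloor$. Let $\mathcal I\subset\{2,\dots,d\}$ have $k\ge1$ elements, with $ke^{-z^2/2}\le1/4$ and $r\tau_i\ge\Lambda\rho$ for $i\in\mathcal I$. Let $n\in\{1,\dots,T\}$ satisfy*

$$2m\le n\le(m+1)\frac{e^{z^2/(2\lambda)}}{320z^2}.\tag{6}$$

*Then for $\mu_0=0$ there is a set of $k+1$ actions in $r\mathbb B_2^d$ on which*

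$$\mathbb P\Big(\mathcal R_T\ge\frac{n\rho}{2z}\Big)\ge c\,k\,z^{-3}e^{-z^2/2}.$$

*If $\mu_0$ may be chosen, $\mathcal I$ may also contain $1$.*

To prove the lemma for $\mu_0=0$, take the actions

$$a_0=\frac{\Lambda\rho}2\,b_1,\qquad a_i=a_0+\rho(b_i-zb_1),\quad i\in\mathcal I.$$

Each has norm at most $r(1/2+(1+z)/\Lambda)\le r$. The advantage of $a_i$ over $a_0$ is $\rho(Z_i-zZ_1)$, so the first coordinate sets a threshold that the others must exceed. We work on the event

$$F=\{1\le Z_1\le1+z^{-2}\},\qquad \mathbb P(F)\ge\frac1{5z^2}.$$

Let $N_i$ be the number of plays of $a_i$ in the first $n$ rounds.

#### 2.1.1 Controlling the number of plays

Every action is informative about $Z_1$. Indeed, for $t\ge1$ let $\bar a=t^{-1}\sum_{j<t}A_j$. Equation (1) gives $\Sigma_t^{-1}\succeq t\sigma^{-2}\bar a\bar a^\top$, whence $\|\bar a\|_{\Sigma_t}\le\sigma/\sqrt t$. Also $\|\bar a-a_0\|_{\Sigma_t}\le\|\bar a-a_0\|_{\Sigma_0}\le2\rho z$.

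For $t\ge(m+1)/16$ we have $\sigma/\sqrt t\le32\rho z$, and therefore $\|b_1\|_{\Sigma_t}\le68z/\Lambda$. For such $t$, the difference $\hat Z_{t,1}-Z_1$ is a centered normal under $\mathbb P_t$, with standard deviation at most $68z\sqrt{1+\lambda}/\Lambda\le z^{-3}$. Hence

$$\mathbb P(\hat Z_{t,1}<Z_1-z^{-2})\le e^{-z^2/2}.\tag{7}$$

Next, the posterior variance of $Z_i$ is at most one, so $\mathbb E_te^{y\hat Z_{t,i}}\le e^{(\lambda-1)y^2/2}\,\mathbb E_te^{yZ_i}$ for all $y$. Taking expectations and applying Chernoff's bound gives

$$\mathbb P(\hat Z_{t,i}\ge z-1/z)\le e^{-(z-1/z)^2/(2\lambda)}\le e\cdot e^{-z^2/(2\lambda)}.\tag{8}$$

Playing $a_i$ requires $\hat Z_{t,i}\ge z\hat Z_{t,1}$. On $F$, this forces one of the events in (7) and (8). Thus

$$\mathbb P(A_t=a_i\mid F)\le20z^2e^{-z^2/(2\lambda)}\qquad\text{for }t\ge(m+1)/16.$$

At most $(m+1)/16$ rounds $t\ge1$ fall outside this range. By (6), the expected number of plays of $a_i$ in rounds $1,\dots,n-1$, given $F$, is then at most $(m+1)/8$. The action $A_0$ is independent of $F$, and by symmetry of $\hat Z_{0,i}-z\hat Z_{0,1}$ it equals $a_i$ with probability at most $1/2$. Markov's inequality yields $\mathbb P(N_i\le m\mid F)\ge3/8$.

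The event $O_i=\{Z_j\le z\text{ for all }j\in\mathcal I\setminus\{i\}\}$ is independent of $F$ and fails with probability at most $k\bar\Phi(z)\le1/8$. Consequently,

$$\mathbb P(N_i\le m,\ O_i\mid F)\ge1/4.\tag{9}$$

#### 2.1.2 Making the neglected action optimal

We now condition also on

$$E_i=\{z+2/z\le Z_i\le z+3/z\},\qquad \mathbb P(E_i)\ge cz^{-1}e^{-z^2/2}.$$

Generate in advance a separate list of rewards for each action. The event in (9) is determined by $(Z_j)_{j\ne i}$, the sampler's internal randomness, the lists of the other actions, and the first $m$ rewards of $a_i$. Only these last $m$ rewards depend on $Z_i$.

By Pinsker's inequality, changing $Z_i$ from $y$ to $y'$ moves their law by at most $\sqrt m\,\rho|y-y'|/(2\sigma)$ in total variation. If $y$ is standard normal and $y'$ has the law of $Z_i$ given $E_i$, then $\mathbb E|y-y'|\le2z$. Conditioning on $E_i$ therefore changes (9) by at most $\sqrt m\,\rho z/\sigma\le1/8$, and

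$$\mathbb P\big(F\cap E_i\cap O_i\cap\{N_i\le m\}\big)\ge\tfrac18\mathbb P(F)\mathbb P(E_i)\ge cz^{-3}e^{-z^2/2}.$$

On this event $a_i$ beats $a_0$ by at least $\rho/z$, and no other action beats $a_0$. Hence $\mathcal R_T\ge(n-m)\rho/z\ge n\rho/(2z)$. The events $E_i\cap O_i$ are disjoint, so summing over $i$ proves the lemma for $\mu_0=0$.

If the mean is free, take $\mu_0=-z\sum_{i\in\mathcal I}\tau_iv_i$, $a_0=0$, and $a_i=\rho b_i$. The advantage of $a_i$ is then $\rho(Z_i-z)$, and playing $a_i$ requires $\hat Z_{t,i}\ge z$. The same proof applies with $F$ the whole space and without (7). This proves Lemma 3. ∎

#### 2.1.3 Finalizing the proof of Theorem 1

Consider the indices in the theorem's sum with $\psi_i(x)>0$. If there are none, there is nothing to prove. For these indices, $q_i=\min\{\psi_i(x),1\}$ lies in $[1/T,1]$.

Sort the $q_i$ into at most $2+\log_2T$ dyadic intervals $[q,2q)$, where $1/(2T)\le q\le1$. Choose the interval contributing most to $\sum q_i^\lambda$. Let $\mathcal I$ consist of its indices, keeping only $\lfloor q^{-\lambda}\rfloor$ of them if there are more. Then $k=|\mathcal I|$ satisfies

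$$1\ge kq^\lambda\ge\frac{\min\{1,\sum_i\psi_i(x)^\lambda\}}{2^\lambda(2+\log_2T)}.\tag{10}$$

With $\nu=\min_{i\in\mathcal I}r\tau_i$, we have $x\le\nu T$ and $\nu/x+\sigma^2T/x^2\ge q$.

Let $z$ be the largest solution of $e^{z^2/(2\lambda)}=960z^2/q$, and let $\Lambda=100\sqrt\lambda z^4$. Then $z\ge3$, $z^2=O_\lambda(\log T)$, and $ke^{-z^2/2}\le1/4$. Condition (6) becomes $2m\le n\le3(m+1)/q$.

*Case 1: $x\ge\Lambda\sigma\sqrt T$.* Set

$$n=\begin{cases}\lceil x/\nu\rceil&\text{if }\nu/x\ge q/2,\\ T&\text{otherwise,}\end{cases}\qquad\rho=\frac{x}{\Lambda n}.$$

Then $n\le T$ and $\Lambda\rho\le\nu$, and $m\le n^2/(64z^2T)\le n/2$. For the first choice of $n$, we have $n\le3/q$. For the second, $m+1\ge\sigma^2T^2/x^2\ge nq/2$. So (6) holds, and Lemma 3 gives

$$\mathbb P\Big(\mathcal R_T\ge\frac x{2z\Lambda}\Big)\ge\frac{c\,kq^\lambda}{z^3(960z^2)^\lambda}.$$

Together with (10), this is the claim.

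*Case 2: $x<\Lambda\sigma\sqrt T$.* Here a two-point argument suffices. Take $\mu_0=0$ and $\mathcal A=\{\pm\rho b_1\}$ with $\rho=x/(4\Lambda T)$, which is at most $\min\{r\tau_1,\sigma/(4\sqrt T)\}$.

For $y\in[1/2,1]$, the laws of the history under $Z_1=y$ and $Z_1=-y$ have Kullback–Leibler divergence at most $1/8$, and so total variation distance at most $1/4$. Given $|Z_1|=y$, the wrong action is thus played at least $T/2$ times with probability at least $3/8$. Each such play costs at least $\rho$. Hence

$$\mathbb P\Big(\mathcal R_T\ge \frac x{8\Lambda}\Big)\ge\frac38\,\mathbb P\big(\tfrac12\le|Z_1|\le1\big)\ge\frac1{10}.\qquad∎$$

### 2.2 A fixed instance

The action sets above depend on $T$. Nearly the same exponent appears in a single two-armed bandit once $\tau_2/\tau_1$ is small.

**Proposition 4.** *Fix $\mathcal A=\{e_1,e_2\}$, the prior $N(0,\operatorname{diag}(\tau_1^2,\tau_2^2))$, $\sigma$, and $\lambda$. As $T\to\infty$,*

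$$\mathbb P(\mathcal R_T\ge\tau_2T)\ge T^{-\lambda(1+\tau_2^2/\tau_1^2)-o(1)}.$$

*Proof.* Fix $\eta>1$ and put $y=\tau_2\sqrt{2\lambda\log T}$. The event

$$E=\{\eta y\le\theta_{\star,1}\le\eta y+\tau_2,\ \ \theta_{\star,2}\ge\eta y+2\tau_2\}$$

has probability $T^{-\eta^2\lambda(1+\tau_2^2/\tau_1^2)-o(1)}$. As long as only $e_1$ has been played,

$$\hat\theta_t=\big(\kappa_t\theta_{\star,1}+\zeta_t,\ \sqrt\lambda\,\tau_2G_t\big),\qquad\kappa_t=\frac{t}{t+\sigma^2/\tau_1^2}.$$

Here the $G_t$ are standard normals, the $\zeta_t$ are centered normals of variance $O(1/(t+1))$, and both sequences are independent of $\theta_\star$. By Borel–Cantelli, $\sup_t|\zeta_t|<\infty$ almost surely. By a union bound, $\max_{t<T}\sqrt\lambda\tau_2G_t\le y$ with probability tending to one.

Fix $t_0$ with $\kappa_{t_0}\eta>1$. Given $E$, with probability tending to one, the first coordinate is the larger in all rounds $t_0\le t<T$. The same holds for the finitely many rounds $1\le t<t_0$, because $y\to\infty$. Round $0$ selects $e_1$ with probability $1/2$. So with conditional probability tending to $1/2$, the action $e_2$ is never played and $\mathcal R_T\ge\tau_2T$. Let $\eta\downarrow1$. ∎

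## 3 Tight upper bounds

We next show that for exact sampling, no instance has a substantially heavier tail than the one in Theorem 1.

**Theorem 5.** *Let $\epsilon\in(0,1)$ and $\ell=\log(7T/\epsilon)$. For every $\lambda\ge1$, every prior $N(\mu_0,\Sigma_0)$, every compact $\mathcal A\subset r\mathbb B_2^d$, and every $x\ge B$,*

$$\mathbb P\big(\mathcal R_T>C\sqrt\lambda\,\ell^{7/2}x\big)\le\Psi(x)^\lambda+\epsilon.$$

For $\lambda=1$ this matches Theorem 1 for every $\Sigma_0$. It also matches within centered priors whenever $\tau_1/\tau_2$ is bounded, since $\psi_1(x)\le\psi_2(x\tau_2/\tau_1)$.

Definitions (2) and (3) give

$$\Psi(x)\le\frac{B}{x\sqrt d}\qquad\text{for }x\ge B.\tag{11}$$

So the theorem improves on Markov's inequality applied to (2) by at least $\sqrt d$, up to logarithms. For $\delta\le1/2$, it also shows that inflation $\lambda=\log(2/\delta)$ gives regret $\tilde O(B)$ with probability $1-\delta$. Appendix A derives the following three corollaries.

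**Corollary 6 (moments).** *Let $\lambda=1$ and $p>1$. If $p\le2$ or $\sigma\le r\tau_d$, then*

$$\|\mathcal R_T\|_p=\tilde O\Big(B+r\,T^{1-1/p}\big(\operatorname{tr}\Sigma_0^{p/2}\big)^{1/p}\Big).$$

*For the prior $N(0,S^2I_d)$ with $rS\ge\sigma$ and $T\ge d\ge2$, equation (4) holds.*

**Corollary 7 (quantiles).** *Let $\lambda=1$ and $d\ge2$, let the prior be $N(0,S^2I_d)$, and define $x_\delta$ by (5). On every action set, $\mathcal R_T=\tilde O(B+x_\delta)$ with probability at least $1-\delta$. If $\delta\le1/L$, then on some action set $\mathcal R_T\ge x_\delta/(4L^2)$ with probability at least $\delta$.*

**Corollary 8 (inflation).** *Let $p,\lambda\ge1$. The bound $\|\mathcal R_T\|_p=\tilde O(B)$ holds uniformly over all instances if and only if $\lambda\ge p$.*

### 3.1 Proof of Theorem 5

Let $J(\theta)=\max_{a\in\mathcal A}\theta^\top a$, $\bar J_t=\mathbb E_tJ(\hat\theta_t)$, and $s_t=\|A_t\|_{\Sigma_t}$. Then

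$$\mathcal R_T=\underbrace{\sum_{t<T}(\hat\theta_t-\theta_\star)^\top A_t}_{(I)}+\underbrace{\sum_{t<T}\big(\bar J_t-J(\hat\theta_t)\big)}_{(II)}+\underbrace{\sum_{t<T}\big(J(\theta_\star)-\bar J_t\big)}_{(III)}.\tag{12}$$

The heavy tail comes from term $(III)$. We use three tools. The first is deterministic, and we prove it in Section 4.

**Lemma 9 (thresholded elliptical potential lemma).** *For any $A_0,\dots,A_{T-1}\in r\mathbb B_2^d$ and any $u\ge\sigma/\sqrt T$,*

$$\sum_{t<T}(s_t-2u)_+\le7\sum_{i:\,r\tau_i>u}\Big(r\tau_i+\frac{\sigma^2\log T}{u}\Big).$$

The choices $u=\sigma\sqrt{d/T}$ and $u=x/T$ give, respectively,

$$\sum_{t<T}s_t\le\frac{9\ell B}{\sqrt d},\qquad\sum_{t<T}(s_t-2x/T)_+\le7\ell\,x\Psi(x).\tag{13}$$

The second tool is the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). For Lipschitz $f$, convex $\varphi$, and independent $G\sim N(0,I_d)$ and $Z\sim N(0,1)$, it states that

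$$\mathbb E\varphi\big(f(G)-\mathbb Ef(G)\big)\le\mathbb E\varphi\big(\tfrac\pi2Z\|\nabla f(G)\|_2\big).$$

We apply it to $f_t(g)=J(\mu_t+\sqrt\lambda\,\Sigma_t^{1/2}g)$. This function is convex and $\sqrt\lambda B$-Lipschitz, since $r\tau_1\le B$. Almost everywhere, its gradient is $\sqrt\lambda\,\Sigma_t^{1/2}$ times the maximizing action. Thus

$$\mathbb E_t\varphi\big(J(\hat\theta_t)-\bar J_t\big)\le\mathbb E_t\varphi\big(\tfrac\pi2\sqrt\lambda\,Zs_t\big).\tag{14}$$

Third, if $X_t\in[0,\beta]$ is known at the end of round $t$, then each of

$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+\beta\ell,\qquad\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\beta\ell\tag{15}$$

fails with probability at most $e^{-\ell}$. Indeed, $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, so the exponentials of $\sum(X_t-2\mathbb E_tX_t)/\beta$ and $\sum(\mathbb E_tX_t/2-X_t)/\beta$ are supermartingales.

#### 3.1.1 Controlling terms (I) and (II)

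Under $\mathbb P_t$, we have $\hat\theta_t-\theta_\star\sim N(0,(1+\lambda)\Sigma_t)$. Outside an event of probability $Te^{-\ell}$, therefore, $\|\hat\theta_t-\theta_\star\|_{\Sigma_t^{-1}}\le\sqrt{2\lambda}(\sqrt d+\sqrt{2\ell})$ for all $t<T$. Cauchy–Schwarz and (13) then give

$$(I)\le C\sqrt\lambda\,\ell^{3/2}B.$$

For $(II)$, put $\beta=\sqrt{2\lambda\ell}\,B$ and $X_t=\min\{(\bar J_t-J(\hat\theta_t))_+,\beta\}$. Gaussian concentration for $f_t$ shows that $(II)\le\sum_tX_t$ outside an event of probability $Te^{-\ell}$. Inequality (14) gives $\mathbb E_tX_t\le\sqrt\lambda\,\mathbb E_ts_t$. Apply the first bound in (15) to $X_t$ and the second to $s_t\in[0,B]$. By (13), outside an event of total probability $(T+2)e^{-\ell}$,

$$(II)\le C\sqrt\lambda\,\ell^{3/2}B.$$

#### 3.1.2 Controlling term (III)

Set $u=x/T$ and $U=\pi u\sqrt{2\lambda\ell}$. Pointwise,

$$\big(\tfrac\pi2\sqrt\lambda\,Zs_t-U\big)_+\le\tfrac\pi2\sqrt\lambda\,\Big[Z_+(s_t-2u)_++2u\big(Z-\sqrt{2\ell}\big)_+\Big].$$

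Since $\mathbb E(Z-a)_+\le e^{-a^2/2}/\sqrt{2\pi}$ for $a\ge0$, inequality (14) yields

$$\mathbb E_t\big(J(\hat\theta_t)-\bar J_t-U\big)_+\le w_t:=\sqrt\lambda\,\big[\mathbb E_t(s_t-2u)_++2ue^{-\ell}\big].\tag{16}$$

Apply (13) and the second bound in (15) with $\beta=7\ell x\Psi(x)$; if this is zero, every $(s_t-2u)_+$ vanishes. Outside an event of probability $e^{-\ell}$,

$$\sum_{t<T}w_t\le D:=28\sqrt\lambda\,\ell^2x\big(\Psi(x)+e^{-\ell}\big).\tag{17}$$

We pass from the sample to the true parameter with an inequality of Landau and Shepp (1970). If $K$ is closed and convex with standard Gaussian measure $\gamma(K)\ge\Phi(a)$ for some $a>0$, then

$$\gamma(\sqrt\lambda K)\ge\Phi(\sqrt\lambda\,a).\tag{18}$$

To see this, note that $K\supset a\mathbb B_2^d$, since otherwise $K$ would lie in a half-space of measure below $\Phi(a)$. Hence $\sqrt\lambda K\supset K+(\sqrt\lambda-1)a\mathbb B_2^d$, and Gaussian isoperimetry gives (18).

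Define $\xi_t=(J(\theta_\star)-\bar J_t-U)_+/w_t$, so that

$$(III)\le TU+\sum_tw_t\xi_t.$$

For $y>2$, let $a>0$ solve $\bar\Phi(a)=1/y$. By (16) and Markov's inequality, the convex set $K=\{g:f_t(g)\le\bar J_t+U+yw_t\}$ has $\gamma(K)\ge\Phi(a)$. Moreover, $\xi_t\le y$ exactly when $\Sigma_t^{-1/2}(\theta_\star-\mu_t)\in\sqrt\lambda K$. Thus

$$\mathbb P_t(\xi_t>y)\le\bar\Phi(\sqrt\lambda\,a)\le e^{-\lambda a^2/2}.\tag{19}$$

Let $y_0=1/\bar\Phi(\sqrt{2\ell})$, so that $\mathbb P_t(\xi_t>y_0)\le e^{-\ell}$. The Mills ratio bound $e^{-a^2/2}\le\sqrt{2\pi}(a+1)\bar\Phi(a)$ shows that $y_0\le7\sqrt\ell\,e^\ell$, and that $\mathbb P_t(\xi_t>y)\le(7\sqrt\ell/y)^\lambda$ for $0<y\le y_0$. So $\bar\xi_t=\min\{\xi_t,y_0\}$ satisfies

$$\mathbb E_t\bar\xi_t^{\,\lambda}\le1+\lambda(7\sqrt\ell)^\lambda\log y_0\le(C_0\ell^{3/2})^\lambda$$

for a numerical constant $C_0$.

Let $\tilde w_t=w_t\mathbf 1\{\sum_{j\le t}w_j\le D\}$. This weight is known before round $t$, and $\sum_t\tilde w_t\le D$ always. Hölder's inequality gives

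$$\mathbb E\Big(\sum_t\tilde w_t\bar\xi_t\Big)^\lambda\le D^{\lambda-1}\,\mathbb E\sum_t\tilde w_t\,\mathbb E_t\bar\xi_t^{\,\lambda}\le(C_0\ell^{3/2}D)^\lambda.$$

By Markov's inequality,

$$\mathbb P\Big(\sum_t\tilde w_t\bar\xi_t>56C_0\sqrt\lambda\,\ell^{7/2}x\Big)\le\Big(\frac{\Psi(x)+e^{-\ell}}2\Big)^\lambda\le\Psi(x)^\lambda+e^{-\ell}.$$

When (17) holds and every $\xi_t\le y_0$, this sum equals $\sum_tw_t\xi_t$. Since $TU=\pi x\sqrt{2\lambda\ell}$, we obtain $(III)\le C\sqrt\lambda\,\ell^{7/2}x$ outside an event of probability $\Psi(x)^\lambda+(T+2)e^{-\ell}$.

#### 3.1.3 Finalizing the proof of Theorem 5

Add the three bounds in (12) and use $x\ge B$. The total failure probability is at most $\Psi(x)^\lambda+(3T+4)e^{-\ell}\le\Psi(x)^\lambda+\epsilon$. ∎

## 4 The thresholded elliptical potential lemma

Zhu et al. (2026) bound sums of powers of the widths $s_t$, and Gales et al. (2022) count the rounds in which a width exceeds a threshold. The cutoff in (3) requires a count to which small prior eigenvalues contribute nothing, however many of them there are. We show that $N(v)=\#\{t<T:s_t>v\}$ satisfies

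$$N(v)\le\frac83\Big(1+\frac{\sigma^2}{v^2}\Big)\sum_{i=1}^d\log_+\frac{2r\tau_i}{v}\qquad\text{for all }v>0.\tag{20}$$

### 4.1 Proof of Lemma 9

Let the rows of $M$ be the $N=N(v)$ actions with $s_t>v$. Deleting the other rounds from (1) can only increase the remaining widths. Applying the matrix determinant formula once per remaining round gives

$$(1+v^2/\sigma^2)^N\le\det(I_N+\sigma^{-2}M\Sigma_0M^\top).$$

Put $\eta=v/(2r)$, and obtain $\Gamma$ from $\Sigma_0$ by raising every eigenvalue below $\eta^2$ to $\eta^2$. Then $\Sigma_0\preceq\Gamma$ and $\Gamma^{-1}\preceq\eta^{-2}I_d$, so

$$\begin{aligned}\det(I_N+\sigma^{-2}M\Sigma_0M^\top)&\le\det(\Gamma)\det(\Gamma^{-1}+\sigma^{-2}M^\top M)\\&\le\det(\Gamma/\eta^2)\det(I_N+\eta^2\sigma^{-2}MM^\top)\\&\le\det(\Gamma/\eta^2)\Big(1+\frac{v^2}{4\sigma^2}\Big)^N.\end{aligned}$$

The last step is Hadamard's inequality. Taking logarithms proves (20), because

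$$\log\det(\Gamma/\eta^2)=2\sum_i\log_+\frac{2r\tau_i}v,\qquad\log\frac{\sigma^2+v^2}{\sigma^2+v^2/4}\ge\frac{3v^2}{4(\sigma^2+v^2)}.$$

Now integrate (20) over $v\ge2u$. Only indices with $r\tau_i>u$ contribute, and

$$\sum_t(s_t-2u)_+=\int_{2u}^\infty N(v)\,dv\le\frac83\sum_{i:\,r\tau_i>u}\Big(2r\tau_i+\frac{\sigma^2}{2u}\log\frac{r\tau_i}u\Big).$$

Finally, $\log y\le y/T+\log T$ and $u^2T\ge\sigma^2$ bound the last term in the parentheses by $r\tau_i/2+\sigma^2\log T/(2u)$. ∎

## 5 Generalization to strongly-log-concave distributions

The upper bound for exact sampling extends to the log-concave model of Zhu et al. (2026). Call a density $h$ *$M$-strongly log-concave* if $-\log h(y)-\frac12y^\top My$ is convex.

**Theorem 10.** *Suppose that the prior is $\Sigma_0^{-1}$-strongly log-concave and that the noise is i.i.d. and $\sigma^{-2}$-strongly log-concave. Then sampling from the exact posterior satisfies the bound of Theorem 5 with $\lambda=1$.*

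*Proof.* Define $\Sigma_t$ by (1). By Bayes' rule the posterior is $\Sigma_t^{-1}$-strongly log-concave. Caffarelli's (2000) contraction theorem states that every $I_d$-strongly log-concave law is a $1$-Lipschitz image of $N(0,I_d)$. Under $\mathbb P_t$ we may therefore write $\hat\theta_t=\Sigma_t^{1/2}Q_t(G)$ and $\theta_\star=\Sigma_t^{1/2}Q_t(G')$, where $Q_t$ is $1$-Lipschitz and $G,G'$ are independent standard normal vectors.

Since $\|\hat\theta_t-\theta_\star\|_{\Sigma_t^{-1}}\le\|G-G'\|_2$, the bound on $(I)$ is unchanged. The function $f_t(g)=J(\Sigma_t^{1/2}Q_t(g))$ is $B$-Lipschitz, and $\|\nabla f_t(G)\|_2\le s_t$ almost surely. As $s\mapsto\mathbb E\varphi(sZ)$ is nondecreasing on $[0,\infty)$ for convex $\varphi$, inequality (14) holds, and with it the bound on $(II)$.

Finally, $\theta_\star$ and $\hat\theta_t$ have the same conditional law, so (19) with $\lambda=1$ follows directly from (16) and Markov's inequality. No other step uses Gaussianity. ∎

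## 6 Conclusions

For exact Thompson sampling, prior diffusiveness decouples from the horizon in the mean and in no higher moment. The obstruction is a tail of order $r\operatorname{tr}(\Sigma_0^{1/2})/x$, in which each eigendirection contributes until $x$ reaches $r\tau_iT$. Inflating the posterior covariance by a factor of $p$ is necessary and sufficient to remove its effect on the $p$th moment.

Three gaps remain. We have not optimized the logarithmic factors. For $\lambda>1$, our tail bounds $\sum_i\psi_i^\lambda$ and $(\sum_i\psi_i)^\lambda$ can differ by a factor of $d^{\lambda-1}$. For centered priors with $\tau_1\gg\tau_2$, we have not determined how much the top eigenvalue contributes.

## Appendix A: Proofs of Corollaries 6–8

We first convert Theorem 5 into a moment bound. Since $A_t$ is optimal for $\hat\theta_t$, the regret in round $t$ is at most $2r\|\theta_\star-\hat\theta_t\|_2$. Hence

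$$\|\mathcal R_T\|_{2p}=O_{p,\lambda}\big(rT\sqrt{\operatorname{tr}\Sigma_0}\big)=O_{p,\lambda}(TB),$$

and so $\mathbb E[\mathcal R_T^p\mathbf 1\{\mathcal R_T>T^2B\}]=O_{p,\lambda}(B^p)$. Integrating Theorem 5 with $\epsilon=T^{-2p}$ over the remaining range gives

$$\mathbb E\mathcal R_T^p=\tilde O\Big(B^p+\int_B^{T^2B}x^{p-1}\Psi(x)^\lambda\,dx\Big).\tag{21}$$

**Proof of Corollary 6.** The terms $r\tau_i/x$ contribute at most $T^{p-1}\sum_i(r\tau_i)^p/(p-1)$ to the integral in (21). For $p\le2$, the terms $\sigma^2T/x^2$ contribute at most $2B^p\log T$, because $d\sigma^2T\le B^2$. For $p>2$, they contribute at most $\sigma^2T^{p-1}\sum_i(r\tau_i)^{p-2}/(p-2)$, and $\sigma\le r\tau_i$ by assumption. This proves the upper bound.

For the lower bound in (4), Corollary 2 supplies the third term. For the first two, we use the theorem in Section 4 of Zhu et al. (2026). With prior $N(0,S^2I_d)$, $T\ge d$, and $\mathcal A$ the sphere of radius $r$, it states that every policy satisfies

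$$\mathbb E\mathcal R_T\ge\frac{rS\sqrt d\,(d-1)}{2\pi}\qquad\text{and}\qquad\mathbb E\mathcal R_T\ge\sqrt{\frac2\pi}\,(d-1)\sigma\sqrt T-\frac{\sigma^2d^{3/2}}{rS}.$$

When $rS\ge\sigma$ and $d\ge2$, these combine to give $\|\mathcal R_T\|_p\ge\mathbb E\mathcal R_T\ge cB$. ∎

**Proof of Corollary 7.** At $x=B+4x_\delta$ we have $\Psi(x)\le\delta/2$, so Theorem 5 with $\epsilon=\delta/2$ gives the upper bound.

For the lower bound, take $x=x_\delta/(4L)\le rST$. Either $x\le rSd/(2L\delta)$ or $x\le\sigma\sqrt{dT/\delta}/(2L)$. In both cases $\sum_{i\ge2}\psi_i(x)\ge L\delta$, and Theorem 1 gives the claim. ∎

**Proof of Corollary 8.** If $\lambda\ge p$, then (11) bounds the integral in (21) by $2B^p\log T$.

If $\lambda<p$, take $d=2$ and the prior $N(0,S^2I_2)$ with $rS=\sigma\sqrt T$. Then $B\le5\sigma\sqrt T$, while Corollary 2 gives $\sup_{\mathcal A}\|\mathcal R_T\|_p=\tilde\Omega(B\,T^{1-\lambda/p})$. ∎
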